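\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\Err}{\mathrm{Err}}

\begin{document}

\title{Sharp Rates and Optimal Switching Intervals for Decentralized Alternating LoRA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized alternating low-rank adaptation (LoRA) trains one factor for $T$ rounds at a time while gossiping both. For this method, \texttt{TAD-LoRA}, Wang et al.\ state an error bound under a local Polyak--{\L}ojasiewicz condition. It is at best of order $R^{-1/2}$ after $R$ rounds, takes the cost of a long interval as an assumption, and suggests $T\asymp\gamma^{-1/2}$ for spectral gap $\gamma$. We prove a local last-iterate bound for the same algorithm that needs neither this assumption nor bounded iterates. With $m$ clients and noise variance $\sigma^2$, it gives the rate $\tilde O(\sigma^2/(mR)+(\gamma R)^{-2})$. We match each noiseless term with a lower bound. In the standard stepsize range, the best worst-case noiseless error is $\tilde\Theta((\gamma R)^{-2})$ in general, $\tilde\Theta((\gamma R)^{-4})$ when the clients share a Hessian, and $\exp(-\Theta(\sqrt{\gamma R}))$ when their losses are also quadratic. In the last case the optimal interval is $\Theta(\sqrt{R/\gamma})$. Simultaneous updates, and all intervals $T\le1/\gamma$, have error $\Omega((\gamma R)^{-2})$ in all three cases.
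\end{abstract}

\section{Introduction}
Low-rank adaptation~\cite{lora} fine-tunes a model $\theta_0$ by learning an update $BA$ with two thin factors. The factors are cheap to transmit, which suits decentralized federated learning (DFL), where clients communicate only with their neighbors. However, averaging factors does not average their products. With a server, training one factor at a time removes the discrepancy~\cite{rolora}.

Wang, Li, Zhou, Li and Liu~\cite{tad} carry this idea to DFL. Their method, \texttt{TAD-LoRA}, changes the active factor every $T$ rounds and mixes both factors in every round. For stepsize $\eta$, horizon $R$ and spectral gap $\gamma=1-\rho$, their main theorem bounds the suboptimality of a random iterate by
\begin{equation}\label{eq:old}
O\Big(\frac1{\eta R}+\eta+\frac{\eta^2}{T\gamma}\Big)+\phi(T),
\end{equation}
where $\phi(T)=O(\eta^2T)$ is assumed. Balancing the last two terms gives $T\asymp\gamma^{-1/2}$. This bound cannot go below order $R^{-1/2}$, shows no gain from more clients, and has no accompanying lower bound.

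We therefore ask: {\it how does the error really depend on the switching interval, and when does alternation converge faster than simultaneous training?}

Our contributions are the following.
\begin{itemize}
\item We prove a last-iterate bound with geometric decay of the initial error and linear speedup in the number of clients (Theorem~\ref{thm:main}). The cost of a long interval is derived, and the iterates are shown to stay near the optimum.
\item We show that every noiseless term of this bound is necessary (Theorem~\ref{thm:lower}). Part of the topology error does not depend on $T$. The rest starts to fall only at $T\approx1/\gamma$, first as $T^{-2}$ and then exponentially.
\item We determine the optimal rate and interval in three regimes (Theorem~\ref{thm:opt} and Table~\ref{tab:rates}). In two of them, alternation is provably faster than simultaneous decentralized LoRA.
\end{itemize}

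\begin{table}[t]
\centering
\caption{Worst-case noiseless error with the best stepsize $\eta\le\gamma/10$, where $Q=\gamma R$. Tildes hide powers of $\log Q$.}
\label{tab:rates}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{l|c|cc}
\toprule
Client losses & $T\le1/\gamma$ & Best error & Best $T$\\
\midrule
General & $\tilde\Theta(Q^{-2})$ & $\tilde\Theta(Q^{-2})$ & any $T\lesssim R/\log Q$\\
Common Hessian & $\tilde\Theta(Q^{-2})$ & $\tilde\Theta(Q^{-4})$ & $\tilde\Theta(R)$\\
Also quadratic & $\tilde\Theta(Q^{-2})$ & $e^{-\Theta(\sqrt Q)}$ & $\Theta(\sqrt{R/\gamma})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\subsection{Decentralized Learning}
For strongly convex losses, decentralized SGD has error $\tilde O(\sigma^2/(mR)+(\gamma R)^{-2})$, and its heterogeneity term is unavoidable in general~\cite{koloskova}. Li and Wai~\cite{liwai} refine the analysis using similarity and smoothness of the Hessians. Our condition~\eqref{eq:dM} is their idea. Versini et al.~\cite{versini} expand the resulting bias explicitly. These refinements do not transfer directly to LoRA, because losses with a common Hessian in $\theta$ have different Hessians in $(A,B)$.

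The bias can also be removed by changing the algorithm. Gradient tracking and exact diffusion converge linearly on noiseless, globally smooth Polyak--{\L}ojasiewicz (PL) problems~\cite{alghunaim}. An increasing number of gossip steps per gradient gives $O(\log^2(1/\epsilon))$ communication on strongly convex problems~\cite{berahas}, which resembles our third regime. We leave \texttt{TAD-LoRA} unchanged, and our lower bounds concern only it and its simultaneous counterpart.

Stopping-time arguments for SGD under local conditions appear in~\cite{mertikopoulos,weissmann}. Our estimate for an exact cycle adapts the sufficient-decrease argument for cyclic block descent~\cite{beck}.

\subsection{LoRA in Decentralized Learning}
Dec-LoRA~\cite{declora}, DeCAF~\cite{decaf} and RW-LoRA~\cite{rwlora} have stationarity guarantees of order $R^{-1/2}$ and do not involve a switching interval. Yang et al.~\cite{yang} use a PL condition to study decentralized correction steps for learning and unlearning. On one machine, Wang, Liu and Lui~\cite{stochlora} prove stationarity rates without bounded factors. They also show that plain LoRA-SGD can have infinite expected loss under finite variance. In view of this, we bound the error on an event whose probability we control.

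The closest works are \texttt{TAD-LoRA}~\cite{tad} and its precursor~\cite{adf}. From~\cite{tad} we take the algorithm, the cross-term decomposition, and the observation that the frozen block contracts by gossip alone. The descent lemma there supposes that the factors are bounded and that the averaged model takes a full stochastic gradient step in $\theta$. Factor updates do not take such steps, so we give an independent analysis.

\section{Motivation and Analysis}
Let client $i$ hold $\theta_i=\theta_0+B_iA_i$ and a loss $f_i$. Bars denote averages over clients, and $F=\frac1m\sum_if_i$. As in~\cite{tad},
\[
\bar\theta=\theta_0+\bar B\bar A+C^t,\quad C^t=\tfrac1m\textstyle\sum_i(B_i-\bar B)(A_i-\bar A).
\]
Put $G_i=\nabla f_i(\theta_i)$. In a B-phase, the mean gradient $\frac1m\sum_iG_iA_i^\top$ differs from the centralized gradient $\nabla F(\theta_0+\bar B\bar A)\bar A^\top$ by
\begin{equation}\label{eq:bias}
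\begin{aligned}
e^t={}&\big(\bar G-\nabla F(\bar\theta)\big)\bar A^\top\\
&+\big(\nabla F(\bar\theta)-\nabla F(\bar\theta-C^t)\big)\bar A^\top\\
&+\tfrac1m\textstyle\sum_iG_i(A_i-\bar A)^\top .
\end{aligned}
\end{equation}

\paragraph{What alternation cannot remove}
The first line is the ordinary bias of decentralized SGD. It is driven by disagreement in the active block, which persists however long the phase lasts.

\paragraph{What alternation removes}
The other two lines vanish once the frozen block is in consensus. They act for about $1/\gamma$ rounds after each switch, and the rest of a long phase corrects their effect. On the other hand, a phase longer than $1/\eta$ spends most of its rounds on a block that is already optimized. These two effects determine the best interval.

\section{Methodology}
\subsection{Communication Model}
The mixing matrix $W_t$ is nonnegative, doubly stochastic, and independent of everything generated before it is applied. For some $\rho=1-\gamma\in(0,1)$,
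\begin{equation}\label{eq:mix}
\E\|W_tv\|^2\le\rho^2\|v\|^2\quad\text{for all }v\perp\mathbf 1 .
\end{equation}
This is implied by the condition $\E\|W_t-\frac1m\mathbf{11}^\top\|_2^2\le\rho^2$ of~\cite{tad}. Unlike that condition, it allows every sampled graph to be disconnected.

\subsection{Alternating LoRA with Joint Mixing}
In round $t$, client $i$ samples $g_i^t=\nabla f_i(\theta_i^t)+\xi_i^t$. When $\lfloor t/T\rfloor$ is even, \texttt{TAD-LoRA} sets
\[
\begin{aligned}
B_i^{t+1}&=\textstyle\sum_j(W_t)_{ij}\big(B_j^t-\eta g_j^t(A_j^t)^\top\big),\\
A_i^{t+1}&=\textstyle\sum_j(W_t)_{ij}A_j^t .
\end{aligned}
\]
Otherwise it mixes $A_j^t-\eta(B_j^t)^\top g_j^t$ and $B_j^t$. A \emph{cycle} is a B-phase followed by an A-phase. If $2T\le R$ does not divide $R$, we stop after the last complete cycle, which changes the horizon by at most a factor of two. \emph{Simultaneous LoRA} updates and mixes both factors in every round.

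\section{Convergence Analysis \& Switching Interval}
We first bound the error, then show that the bound is tight, and finally optimize over $\eta$ and $T$. The proofs are in the appendices.

\subsection{Setup and Assumptions}
Norms are Euclidean or Frobenius. For $x=(A,B)$ put $\theta(x)=\theta_0+BA$, $h_i=f_i\circ\theta$ and $h=F\circ\theta$. Fix a reference point $x^\star$ and let $F^\star=h(x^\star)$. Let $\cB$ be the closed ball of radius $\omega\le1$ about $x^\star$, let $\cK$ be the convex hull of $\theta(\cB)$, and let $\kappa=\|x^\star\|+1$.

\begin{assumption}[Regularity]\label{as:reg}
Each $f_i$ is differentiable and is $L$-smooth on $\cK$. Given the history $\cF_t$ before round $t$, the $\xi_i^t$ are independent and centered, with $\E[\|\xi_i^t\|^q\mid\cF_t]\le\sigma^q$ for some $q\ge2$.
\end{assumption}

By compactness, there are $G$ and $\zeta\le2G$ such that $\|\nabla f_i\|\le G$ and $\|\nabla f_i-\nabla F\|\le\zeta$ on $\cK$. Let $\ell\ge1$ be a Lipschitz constant of every $\nabla h_i$ on $\cB$. The chain rule allows $\ell=\max\{1,L\kappa^2+G\}$.

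\begin{assumption}[Local PL condition]\label{as:pl}
For some $\mu>0$ and all $x\in\cB$, we have $0\le h(x)-F^\star\le\frac1{2\mu}\|\nabla h(x)\|^2$.
\end{assumption}

This is how we read the PL condition on the LoRA subspace in~\cite{tad}. If $B^\star A^\star$ has full LoRA rank $r$, it is locally equivalent to the PL inequality for the component of $\nabla F$ tangent to the rank-$r$ updates. The unprojected gradient would not suffice. For example, let $\theta_0=0$, $r=1$ and $F(\theta)=(\det\theta-\varphi(\theta_{11}))^2$ on $2\times2$ matrices, with $\varphi(1)=0$. Then $\|\nabla F\|^2\ge4\theta_{11}^2F$. Yet $h=\varphi(\theta_{11})^2$ can have suboptimal stationary points with $\theta$ arbitrarily close to $\operatorname{diag}(1,0)$.

The next assumption is needed \emph{only} when $T>1/(\ell\eta)$.

\begin{assumption}[Block strong convexity]\label{as:block}
On $\cB$, the function $h$ is $\nu$-strongly convex in $A$ for fixed $B$, and in $B$ for fixed $A$.
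\end{assumption}

It holds for small $\omega$ if $F$ is strongly convex and $B^\star A^\star$ has rank $r$.

\subsection{Error Decomposition and Consensus}
To measure the first line of~\eqref{eq:bias}, choose $\delta,M\ge0$ such that, for all $\theta_1,\dots,\theta_m\in\cK$,
\begin{equation}\label{eq:dM}
\Big\|\tfrac1m\textstyle\sum_i\nabla f_i(\theta_i)-\nabla F(\bar\theta)\Big\|\le\delta s+Ms^2,
\end{equation}
where $s^2=\frac1m\sum_i\|\theta_i-\bar\theta\|^2$. This is no restriction, since $(\delta,M)=(L,0)$ always works. When we use $M>0$, we require $q\ge4$.

By Taylor's theorem, \eqref{eq:dM} holds if each $\nabla f_i-\nabla F$ is $\delta$-Lipschitz and $\nabla^2F$ is $2M$-Lipschitz. For softmax regression with a common input distribution and arbitrary client-specific labels, one can take $\delta=0$. For least squares with such data, one can also take $M=0$.

Two scales enter the bound:
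\[
D=\eta\Big(\frac\zeta\gamma+\frac\sigma{\sqrt\gamma}\Big),\qquad n=\frac{\eta R}{1+\eta T}.
\]
Here $D$ bounds the disagreement between clients (Lemma~\ref{lem:cons}). Up to constants, $n$ counts how often centralized alternation is guaranteed to halve the error (Lemma~\ref{lem:exact}).

\subsection{Convergence and the Trade-off in $T$}
Unless stated otherwise, $c,C>0$ depend only on $L,G,\ell,\mu,\omega,\kappa$, and on $\nu$ when Assumption~\ref{as:block} is used.

\begin{theorem}[Last-iterate convergence]\label{thm:main}
Let Assumptions~\ref{as:reg} and~\ref{as:pl} hold. Suppose that all clients start at $x^0$ with $\|x^0-x^\star\|\le c$, that $\eta\le c\gamma$, and that $2T$ divides $R$. If $\ell\eta T>1$, suppose also Assumption~\ref{as:block}. Put
\[
\cE=\underbrace{\frac{\eta\sigma^2}m}_{\text{Noise}}
+\underbrace{\delta^2D^2+M^2D^4}_{\text{Active block}}
+\underbrace{\frac{D^2e^{-c\eta T}}{(1+\gamma T)^2}}_{\text{Frozen block}} .
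\]
There is an event $\cG$, on which all client iterates up to round $R$ lie in $\cB$, such that
\begin{equation}\label{eq:main}
\E\big[|F(\bar\theta^R)-F^\star|\mathbf 1_\cG\big]\le e^{-cn}\big(h(x^0)-F^\star\big)+C\cE
\end{equation}
and
\begin{equation}\label{eq:prob}
\Pr(\cG^c)\le C(1+n)^4\cE+C\eta^2R\sigma^2/m+\pi .
\end{equation}
Here $\pi=mR\,[C\eta(1+\sigma)(q+\log m)/\gamma]^q$. If $\sigma=0$, the $W_t$ are deterministic and $\eta\le c\gamma/\log(2m)$, then one may take $\pi=0$.
\end{theorem}

For $\eta\le\gamma^2$ and $\ell\eta T\le1$, the right side of~\eqref{eq:main} is $O(e^{-c\eta R}+\eta)$, which already improves on the first two terms of~\eqref{eq:old}. Tuning the stepsize gives the following.

\begin{corollary}[Linear speedup]\label{cor:speed}
Keep the assumptions and initialization of Theorem~\ref{thm:main}. Let $\|\xi_i^t\|\le\sigma$ almost surely, let $\Lambda=\log(mR)$, and let $K$ be a large constant. Suppose $\gamma R\ge C\Lambda^3$, where constants may now depend on $\sigma$ and $M$. The left sides of~\eqref{eq:main} and~\eqref{eq:prob} are both $\tilde O(\sigma^2/(mR)+\epsilon_R)$, where:
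\begin{enumerate}
\item $\epsilon_R=(\gamma R)^{-2}$ for $\eta=K\Lambda/R$ and any $T\le1/(\ell\eta)$;
\item $\epsilon_R=(\gamma R)^{-4}$ if $\delta=0$, for the same $\eta$ and $T=\lfloor1/(\ell\eta)\rfloor$;
\item $\epsilon_R=(mR)^{-4}$ if $\delta=M=0$ and Assumption~\ref{as:block} holds, for $\eta=K^2\Lambda^2/R$ and $T=\lfloor R/(K\Lambda)\rfloor$.
\end{enumerate}
With finite variance only, case 1 holds with $\tilde O(m/(\gamma^2R))$ added to the failure probability.
\end{corollary}

Up to logarithms, the centralized rate $1/(mR)$ is thus reached after $m/\gamma^2$, $m^{1/3}/\gamma^{4/3}$ and $1/\gamma$ rounds, respectively.

For the lower bounds, fix $\delta,M\in[0,1/4]$ and $\rho\in[1/2,1)$. Let $\mathcal P(\delta,M)$ be the class of noiseless two-client problems with
\[
W_t=\frac12\begin{pmatrix}1+\rho&1-\rho\\1-\rho&1+\rho\end{pmatrix}
\]
that satisfy Assumptions~\ref{as:reg}--\ref{as:block}, condition~\eqref{eq:dM}, and the initialization condition of Theorem~\ref{thm:main}. The parameters $L,G,\ell,\mu,\nu,\omega,\kappa$ are fixed absolute constants, chosen to admit the instances of Section~\ref{sec:inst}. Let $\Err$ be the supremum of $|F(\bar\theta^R)-F^\star|$ over this class.

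\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $\eta\le\gamma/10$ and let $2T$ divide $R$. Then $\Err\ge ce^{-8n}$. For $z\in(0,1]$ put $D_z=z\eta/\gamma$ and
\[
\beta(z)=\delta D_z+MD_z^2+\frac{zD_z}{1+\gamma T}.
\]
If $1\le\eta R\le c/\beta(z)$, then also
\[
\Err\ge c\Big(\delta^2D_z^2+M^2D_z^4+\frac{z^2D_z^2e^{-8\eta T}}{(1+\gamma T)^2}\Big).
\]
\end{theorem}

At $z=1$ these are the noiseless terms of~\eqref{eq:main}, up to constant factors and the constants in the exponents. In particular, when $\delta>0$ no interval removes an error of order $\eta^2/\gamma^2$.

\begin{theorem}[Optimal switching interval]\label{thm:opt}
Let $Q=\gamma R$ be sufficiently large, and let $\Err^\star$ be the infimum of $\Err$ over $\eta\le\gamma/10$ and $T\le R/2$. Constants may depend on $\delta$ and $M$, and tildes hide powers of $\log Q$.
\begin{enumerate}
\item If $\delta>0$, then $\Err^\star=\tilde\Theta(Q^{-2})$. Every $T\le cR/\log Q$ attains this rate.
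\item If $\delta=0<M$, then $\Err^\star=\tilde\Theta(Q^{-4})$. This rate is attained with $T\asymp R/\log Q$, and it requires $T=\tilde\Theta(R)$.
\item If $\delta=M=0$, then $\Err^\star=\exp(-\Theta(\sqrt Q))$. This rate is attained with, and requires,
\[
T=\Theta\Big(\sqrt{R/(1-\rho)}\Big).
\]
\end{enumerate}
In all three cases and for every $\eta\le\gamma/10$, simultaneous LoRA and \texttt{TAD-LoRA} with $T\le1/\gamma$ have $\Err\ge cQ^{-2}$.
\end{theorem}

\noindent{\bf Discussion.}
Case 3 supports the conclusion of~\cite{tad} that weaker networks call for longer phases, and it has the same power of $1-\rho$. However, the factor $\sqrt R$ is essential. The interval $\gamma^{-1/2}$ is shorter than the mixing time and has the same worst-case rate as $T=1$. Reaching error $\epsilon$ with it takes $\Omega(\gamma^{-1}\epsilon^{-1/2})$ rounds, against $\Theta(\gamma^{-1}\log^2(1/\epsilon))$ with the optimal interval. Appendix~\ref{app:large} extends case 3 to all $\eta\le1/20$ when $Q/\log^2R$ is large.

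\section{Worst-Case Instances}\label{sec:inst}
Two rank-one instances with $\theta_0=0$ give all the lower bounds.

\noindent{\bf Instance I: the cost of long phases.}
Both clients have the loss $\frac12\|\theta-Y\|^2$ with $Y=\operatorname{diag}(1,\frac12)$. Write $\theta=ba^\top$ with $a,b\in\mathbb R^2$. The reference point is $a=b=(1,0)^\top$. The run starts at $a=b=(1,\epsilon_0)^\top$ for a small absolute constant $\epsilon_0$. A phase of any length reduces the misalignment by at most half.

\noindent{\bf Instance II: the cost of disagreement.}
Here $\theta=(\theta_1,\theta_2)^\top$, $B\in\mathbb R^2$ and $A\in\mathbb R$. The two losses are
\[
\begin{aligned}
f_\pm(\theta)={}&\tfrac12(\theta_1-1)^2+\tfrac12(\theta_2\mp z)^2\\
&\mp\delta(\theta_1-1)\theta_2-\tfrac M2(\theta_1-1)\theta_2^2 .
\end{aligned}
\]
The run starts at the reference point $A=1$, $B=(1,0)^\top$. The clients pull $\theta_2$ in opposite directions, and their disagreement pushes $\theta_1$ away from its optimum. We also use the transpose of this instance, which exchanges the roles of $A$ and $B$.

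\section{Conclusion}
Near a PL minimizer, decentralized alternating LoRA converges at rate $\tilde O(1/(mR))$ after a transient. Long phases remove the error caused by the frozen factor and leave the ordinary bias of decentralized SGD. When that bias is of higher order or absent, a well-chosen interval improves the noiseless rate from $R^{-2}$ to $R^{-4}$ or to a stretched exponential.

\noindent{\bf Future Work.}
Our results are local and concern the averaged model, constant stepsizes and one SGD step per round. They do not cover the early phase from $B=0$, several local steps, or adaptive optimizers. We have not optimized the dependence on the condition number, and we have not proved lower bounds for the noise terms.

\onecolumn
\appendices
\section{Full Analysis of the Upper Bound}

\noindent{\bf Roadmap.} The proof of Theorem~\ref{thm:main} has four steps.
\begin{enumerate}
\item \textbf{Exact cycles:} a centralized noiseless cycle contracts the error and moves a short distance.
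\item \textbf{Consensus:} up to a stopping time, we bound the disagreement and the bias it causes.
\item \textbf{Perturbation:} we compare one cycle of the averaged iterates with an exact cycle.
\item \textbf{Convergence:} one recursion bounds both the error and the probability of stopping.
\end{enumerate}

\subsection{Notation and Preliminaries}
Write $H=h-F^\star$ and $\alpha=\min\{1,\ell\eta T\}$. For a random vector $X$, let $\|X\|_p=(\E\|X\|^p)^{1/p}$. Let $P_t$ be the projection onto the block active in round $t$. We call $\ell\eta T\le1$ the \emph{short case} and $\ell\eta T>1$ the \emph{long case}. The number of cycles $J=R/(2T)$ satisfies $n/2\le\alpha J\le\ell n$. The map $\theta(\cdot)$ is $\kappa$-Lipschitz on $\cB$. We use three elementary facts.

First, $\nabla h(x^\star)=0$. If $\|x-x^\star\|\le\omega/2$, then $x-\nabla h(x)/\ell$ lies in $\cB$, where $H\ge0$. Smoothness therefore gives
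\begin{equation}\label{eq:self}
\|\nabla h(x)\|^2\le2\ell H(x)\le\ell^2\|x-x^\star\|^2 .
\end{equation}

Second, under Assumption~\ref{as:block}, let $x,y$ be interior points of $\cB$ that differ only in the active block. Then
\begin{equation}\label{eq:mv}
P_t\big(\nabla h(x)-\nabla h(y)\big)=\Gamma(x-y)
\end{equation}
for a symmetric operator $\Gamma$ on that block with spectrum in $[\nu,\ell]$. For $h\in C^2$, integrate the block Hessian along the segment. In general, mollify $h$ and take a convergent subsequence of the resulting operators.

Third, if $\E[Y\mid X]=0$ and $p\in\{2,4\}$, then
\begin{equation}\label{eq:mart}
\|X+Y\|_p^2\le\|X\|_p^2+4\|Y\|_p^2 .
\end{equation}
For $p=2$ this is orthogonality. For $p=4$, expanding the fourth power and dropping the centered term gives $\E\|X+Y\|^4\le\E[\|X\|^4+8\|X\|^2\|Y\|^2+3\|Y\|^4]$. Now apply Cauchy--Schwarz.

\subsection{Contraction of an Exact Cycle}
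\begin{lemma}[Exact cycle]\label{lem:exact}
Let $\eta\le1/\ell$ and $y^{s+1}=y^s-\eta P_s\nabla h(y^s)$. In the long case, let Assumption~\ref{as:block} hold. There is a constant $\omega_1\in(0,\omega/2]$ such that, if $\|y^0-x^\star\|\le\omega_1$, then for $0\le s\le2T$,
\[
\|y^s-x^\star\|\le\omega/2,\qquad\|y^s-y^0\|\le C\alpha\sqrt{H(y^0)},\qquad H(y^{2T})\le(1-c\alpha)H(y^0).
\]
\end{lemma}

\begin{proof}
\textbf{Displacement.} Suppose that $y^0,\dots,y^s$ are within $\omega/2$ of $x^\star$. We bound the length of the path up to $y^{s+1}$. In the short case, each step multiplies $\|\nabla h\|$ by at most $1+\ell\eta$, so the length is at most $2e^2\eta T\|\nabla h(y^0)\|$.

In the long case, \eqref{eq:mv} shows that successive steps within a phase shrink by the factor $1-\eta\nu$. The first phase therefore has length at most $\|\nabla h(y^0)\|/\nu$. The second has length at most $\|\nabla h(y^T)\|/\nu\le(1+\ell/\nu)\|\nabla h(y^0)\|/\nu$.

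In both cases the length is at most $C\alpha\|\nabla h(y^0)\|$. By~\eqref{eq:self} and induction on $s$, the first two claims hold for small $\omega_1$.

\textbf{Decrease.} Let $S=\eta\sum_{s<2T}\|P_s\nabla h(y^s)\|^2$. By smoothness, $H(y^s)$ is nonincreasing and $H(y^0)-H(y^{2T})\ge S/2$. Put $K=\min\{T,\lfloor1/(\ell\eta)\rfloor\}$, so that $\alpha/2\le\ell\eta K\le1$. For $T-K\le s<T+K$, Cauchy--Schwarz gives $\|y^s-y^T\|^2\le\eta KS$. Hence
\[
\|P_s\nabla h(y^T)\|^2\le2\|P_s\nabla h(y^s)\|^2+2\ell^2\eta KS .
\]
Each block is active for $K$ of these values of $s$. Summing over them gives $\eta K\|\nabla h(y^T)\|^2\le2S+4(\ell\eta K)^2S\le6S$. The PL condition at $y^T$ now yields $H(y^0)-H(y^{2T})\ge\frac{\mu\alpha}{12\ell}H(y^{2T})$, which proves the last claim.
\end{proof}

\subsection{Per-Block Consensus}
Let $\omega_2\in(0,\omega/2]$ be a constant to be chosen later, and define
\[
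\tau=\min\big\{t:\ \|\bar x^t-x^\star\|>\omega_1\ \text{ or }\ \max_i\|x_i^t-\bar x^t\|>\omega_2\big\},\qquad I_t=\mathbf 1\{t<\tau\},\qquad\cG=\{\tau>R\}.
\]
Before time $\tau$, all client iterates lie in $\cB$. Among the lemmas below, only Lemma~\ref{lem:max} has constants that depend on $\omega_2$. Let $d_t^2=\frac1m\sum_i\|x_i^t-\bar x^t\|^2$. Define $\|\Delta_A^t\|^2$ and $\|\Delta_B^t\|^2$ in the same way for each block. Cauchy--Schwarz gives $\|C^t\|\le\|\Delta_A^t\|\,\|\Delta_B^t\|$.

\begin{lemma}[Mean disagreement]\label{lem:cons}
For $p\in\{2,4\}$ with $p\le q$, we have $\|I_td_t\|_p\le CD$. If a phase starts at $t_0$ and $\Delta_{\rm f}$ is the disagreement of its frozen block, then $\|I_{t_0}\Delta_{\rm f}^{t_0+s}\|_2\le C\rho^sD$ for $0\le s\le T$.
\end{lemma}

\begin{proof}
Let $Z^t$ be the matrix with rows $(x_i^t-\bar x^t)/\sqrt m$. Then $Z^{t+1}=W_t(Z^t-\eta V^t-\eta\Xi^t)$. The rows of $V^t$ and $\Xi^t$ are the exact block gradients and their noise terms, each centered across clients and divided by $\sqrt m$. For $t<\tau$ we have $\|\nabla h_i(x_i^t)-\nabla h(\bar x^t)\|\le\ell\|x_i^t-\bar x^t\|+\kappa\zeta$, so $\|V^t\|\le\ell d_t+\kappa\zeta$. The matrix $I_t\Xi^t$ has conditional mean zero, and $\|I_t\Xi^t\|_p\le\kappa\sigma$.

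For a fixed $Z$ with centered columns, $\|W_tZ\|\le\|Z\|$ and~\eqref{eq:mix} give $\E\|W_tZ\|^p\le\rho^2\|Z\|^p$. Put $u_t=\|I_td_t\|_p$. Using $\rho^{4/p}\le\rho$, inequality~\eqref{eq:mart}, Young's inequality and $\eta\le c\gamma$, we obtain
\[
u_{t+1}^2\le\rho\Big[\big((1+\ell\eta)u_t+\eta\kappa\zeta\big)^2+4\eta^2\kappa^2\sigma^2\Big]\le(1-\gamma/2)u_t^2+C\eta^2(\zeta^2/\gamma+\sigma^2).
\]
Since $u_0=0$, the first claim follows. The frozen block is only mixed during the phase, so the second claim follows from~\eqref{eq:mix}.
\end{proof}

\begin{lemma}[Largest disagreement]\label{lem:max}
The probability that $\tau\le R$ and $\max_i\|x_i^\tau-\bar x^\tau\|>\omega_2$ is at most $\pi$.
\end{lemma}

\begin{proof}
Let $|\cdot|_\infty$ denote the largest row norm, and put $\hat V^j=I_j\sqrt m(V^j+\Xi^j)$. Then $\E|\hat V^j|_\infty^q\le m(2\kappa(G+\sigma))^q$. For $t\le\tau$,
\[
\sqrt m\,Z^t=-\eta\sum_{j<t}W_{t-1}\cdots W_j\hat V^j .
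\]
Mixing does not increase $|\cdot|_\infty$. By~\eqref{eq:mix}, given $\hat V^j$, the second moment of $|W_{t-1}\cdots W_j\hat V^j|_\infty$ is at most $m\rho^{2(t-j)}|\hat V^j|_\infty^2$. Its $q$th moment is therefore at most $\min\{1,m\rho^{2(t-j)}\}|\hat V^j|_\infty^q$. Moreover,
\[
\sum_{k\ge1}\min\{1,m\rho^{2k}\}^{1/q}\le\int_0^\infty\min\{1,me^{-2\gamma k}\}^{1/q}\,dk=\frac{q+\log m}{2\gamma}.
\]
Minkowski's inequality, Markov's inequality and a union bound over $1\le t\le R$ give the claim.

In the deterministic noiseless case, $|\hat V^j|_\infty\le2\kappa G$. The same calculation with $q=2$ gives $|\sqrt mZ^t|_\infty\le\eta\kappa G(2+\log m)/\gamma$. This is at most $\omega_2$ when $\eta\le c\gamma/\log(2m)$.
\end{proof}

\noindent{\bf The averaged iterate.}
Mixing preserves averages, so for $t<\tau$,
\[
\bar x^{t+1}=\bar x^t-\eta\big(P_t\nabla h(\bar x^t)+e^t+\hat\xi^t\big).
\]
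Here $e^t$ is given by~\eqref{eq:bias} or its A-phase counterpart, and $\hat\xi^t$ is the average noise in the block gradients. Both lie in the active block. Set both to zero for $t\ge\tau$. Then $e^t$ is $\cF_t$-measurable, $\E[\hat\xi^t\mid\cF_t]=0$ and $\E\|\hat\xi^t\|^2\le\kappa^2\sigma^2/m$.

The spread in~\eqref{eq:dM} is at most $\kappa d_t$. Thus the first line of~\eqref{eq:bias} has norm at most $C(\delta d_t+Md_t^2)$, and also at most $L\kappa^2d_t$. The other two lines have norm at most $C\|\Delta_{\rm f}^t\|$, because $d_t\le1$. For a phase starting at $t_0$ and $0\le s<T$, Lemma~\ref{lem:cons} gives
\begin{equation}\label{eq:e}
\|e^{t_0+s}\|_2\le C(\delta D+MD^2+\rho^sD),\qquad\text{and}\qquad\|e^t\|\le C\omega_2\ \text{ on every sample path}.
\end{equation}
Finally, let $S_*=\max_{t\le R}\|\eta\sum_{j<t}\hat\xi^j\|$. Doob's inequality gives $\E S_*^2\le C\eta^2R\sigma^2/m$.

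\subsection{Perturbation Within an Alternating Cycle}
Let $t_k=2kT$ for $0\le k\le J$. For $k<J$, on $\{t_k<\tau\}$, let $y_k^s$ be the exact cycle started at $\bar x^{t_k}$ and put $w^s=\bar x^{t_k+s}-y_k^s$.

\begin{lemma}[Cycle perturbation]\label{lem:pert}
There are $\cF_{t_{k+1}}$-measurable $N_k$ and $U_k$, both zero on $\{t_k\ge\tau\}$, such that $w^{2T}=N_k+U_k$ on $\{t_{k+1}<\tau\}$ and
\[
\E[N_k\mid\cF_{t_k}]=0,\qquad\E\|N_k\|^2\le C\alpha\cE,\qquad\E\|U_k\|^2\le C\alpha^2\cE .
\]
Moreover, $\|\sum_{j<k}N_j\|\le S_*$, and $\|w^s\|\le C(\omega_2+S_*)$ whenever $t_k<\tau$, $s\le2T$ and $t_k+s\le\tau$.
\end{lemma}

\begin{proof}
\textbf{Case 1: Short phases.} Let $N^s=-\eta\sum_{j<s}\hat\xi^{t_k+j}$. Then $\|N^s\|\le2S_*$ and $\E\|N^s\|^2\le C\alpha\eta\sigma^2/m$ for $s\le2T$. For $t_k+s<\tau$, subtracting the two recursions gives
\[
\|w^{s+1}-N^{s+1}\|\le(1+\ell\eta)\|w^s-N^s\|+\eta\big(\ell\|N^s\|+\|e^{t_k+s}\|\big).
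\]
Since $(1+\ell\eta)^{2T}\le8$, it follows for $t_k+s\le\tau$ that
\[
\|w^s-N^s\|\le8\eta\sum_{j<2T}\big(\ell\|N^j\|+\|e^{t_k+j}\|\big).
\]
This proves the pathwise bound. Set $N_k=N^{2T}$ and $U_k=I_{t_{k+1}}(w^{2T}-N^{2T})$. By~\eqref{eq:e} and $\sum_{s<T}\rho^s\le2T/(1+\gamma T)$,
\[
\|U_k\|_2\le C\alpha\Big(\sigma\sqrt{\eta/m}+\delta D+MD^2+\frac D{1+\gamma T}\Big)\le C\alpha\sqrt\cE,
\]
where the last step uses $\eta T\le1$.

\textbf{Case 2: Long phases.} Here $\alpha=1$. Set $N_k=0$ and $U_k=I_{t_{k+1}}w^{2T}$. Consider either phase of the cycle, starting at $t_0$, and count $s$ from $t_0$. Split $w$ into its active part $w_{\rm a}^s$ and its frozen part $w_{\rm f}$. The active part starts at zero. The frozen part is constant. It is zero in the first phase, and in the second it equals the final active part of the first.

For $t=t_0+s<\tau$, form the point with the active block of $\bar x^t$ and the frozen block of the exact iterate. It is within $\omega/\sqrt2$ of $x^\star$. Applying~\eqref{eq:mv} between this point and the exact iterate gives
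\begin{equation}\label{eq:long}
w_{\rm a}^{s+1}=(\mathrm{Id}-\eta\Gamma_s)w_{\rm a}^s-\eta b^s-\eta\hat\xi^t,\qquad\|b^s\|\le\ell\|w_{\rm f}\|+\|e^t\| .
\end{equation}
The first two terms on the right are $\cF_t$-measurable. Put $u_s=\|I_tw_{\rm a}^s\|_2$ and $\chi^2=\eta\kappa^2\sigma^2/(\nu m)$. Then
\[
u_{s+1}^2\le\big((1-\eta\nu)u_s+\eta\|I_tb^s\|_2\big)^2+\eta\nu\chi^2 .
\]
For $v\ge0$ we have $(v+(1-\eta\nu)\chi)^2+\eta\nu\chi^2\le(v+\chi)^2$. Induction therefore gives
\[
u_T\le\chi+\eta\sum_{s<T}(1-\eta\nu)^{T-1-s}\|I_{t_0+s}b^s\|_2 .
\]
We may assume $\eta\nu\le\gamma/2$ and $\eta\le\gamma$. Then $\rho/(1-\eta\nu)\le1-\gamma/2$ and $\eta/\gamma\le(1+\eta T)/(1+\gamma T)$. Hence
\[
\eta\sum_{s<T}(1-\eta\nu)^{T-1-s}\rho^s\le\frac{4\eta}\gamma e^{-\nu\eta T}\le\frac{Ce^{-\nu\eta T/2}}{1+\gamma T}.
\]
With~\eqref{eq:e}, this yields $u_T\le C\sqrt\cE+(\ell/\nu)\|I_{t_0}w_{\rm f}\|_2$. Applying it to the two phases in turn gives $\|U_k\|_2\le C\sqrt\cE$.

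For the pathwise bound, let $N^s=-\eta\sum_{j<s}\hat\xi^{t_0+j}$. By~\eqref{eq:long},
\[
w_{\rm a}^{s+1}-N^{s+1}=(\mathrm{Id}-\eta\Gamma_s)(w_{\rm a}^s-N^s)-\eta(\Gamma_sN^s+b^s).
\]
Thus $\|w_{\rm a}^s\|\le C(S_*+\omega_2+\|w_{\rm f}\|)$ for $t_0+s\le\tau$. Again apply this to the two phases in turn.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\noindent{\bf One recursion.}
Let $H_k=I_{t_k}H(\bar x^{t_k})$. On $\{t_k<\tau\}$, put $g_k=\nabla h(y_k^{2T})$, and put $g_k=0$ elsewhere. On that event, consider
\[
H(y_k^{2T})+\langle g_k,N_k+U_k\rangle+\tfrac\ell2\|N_k+U_k\|^2 .
\]
This quantity is nonnegative by~\eqref{eq:self}. By smoothness, it is at least $H(\bar x^{t_{k+1}})$ when $t_{k+1}<\tau$. So it bounds $H_{k+1}$ in either case. Lemma~\ref{lem:exact}, the bound $\|g_k\|^2\le2\ell H_k$ and Young's inequality give, on every sample path,
\[
H_{k+1}\le\lambda H_k+\langle g_k,N_k\rangle+C\big(\|N_k\|^2+\|U_k\|^2/\alpha\big),\qquad\lambda=1-c\alpha .
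\]
Unrolling gives
\begin{equation}\label{eq:unroll}
H_k\le\lambda^kH_0+X_k+Y_k,\qquad X_k=\sum_{j<k}\lambda^{k-1-j}\langle g_j,N_j\rangle,
\end{equation}
where $Y_k\ge0$ collects the remaining terms. Lemma~\ref{lem:pert} gives $\E Y_k\le C\cE$. The summands of $X_k$ are martingale differences and $\|g_j\|\le\ell\omega$, so $\E X_k=0$ and $\E X_k^2\le C\cE$.

\noindent{\bf Function-value gap.}
Taking expectations in~\eqref{eq:unroll} gives $\E H_J\le e^{-cn}H_0+C\cE$. On $\cG$ we have $|F(\bar\theta^R)-F^\star|\le H_J+G\|C^R\|$. The block $B$ is frozen in the last phase, so Lemma~\ref{lem:cons} and Cauchy--Schwarz give
\[
\E\big[I_R\|C^R\|\big]\le CD^2\rho^T\le\frac{CD^2e^{-\gamma T/2}}{(1+\gamma T)^2}\le C\cE .
\]
This proves~\eqref{eq:main}.

\noindent{\bf Probability of stopping.}
By Lemma~\ref{lem:max}, it remains to treat the event that $\tau\le R$ and $\|\bar x^\tau-x^\star\|>\omega_1$. Choose $k$ with $t_k<\tau\le t_{k+1}$. Then
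\[
\bar x^\tau-x^0=\sum_{j<k}\big(y_j^{2T}-y_j^0+N_j+U_j\big)+\big(y_k^{\tau-t_k}-y_k^0\big)+w^{\tau-t_k}.
\]
Apply Lemmas~\ref{lem:exact} and~\ref{lem:pert}, and then~\eqref{eq:unroll}. Since $\alpha\sum_j\lambda^{j/2}\sqrt{H_0}\le C\|x^0-x^\star\|$, we obtain
\[
\omega_1<C\big(\|x^0-x^\star\|+\omega_2\big)+C\Big(\alpha\sum_{j<J}\sqrt{|X_j|}+\alpha\sum_{j<J}\sqrt{Y_j}+\sum_{j<J}\|U_j\|+S_*\Big).
\]
Fix $\omega_2$ and the initial radius so that the first term is at most $\omega_1/2$. One of the four random terms must then exceed a positive constant. By Minkowski's inequality and $\alpha J\le\ell n$, the first of them has fourth moment at most $Cn^4\cE$. The next two have second moments at most $Cn^2\cE$. The last has second moment at most $C\eta^2R\sigma^2/m$. Markov's inequality gives~\eqref{eq:prob}.\qed

\subsection{Proof of Corollary~\ref{cor:speed}}
Take $q=\lceil6\Lambda\rceil$. The condition $\gamma R\ge C\Lambda^3$ ensures $\eta\le c\gamma$ and $\pi\le mRe^{-q}\le(mR)^{-5}$. In each case $n\asymp K\Lambda$, so $e^{-cn}\le(mR)^{-4}$ for large $K$. Both $\eta\sigma^2/m$ and $\eta^2R\sigma^2/m$ are $\tilde O(\sigma^2/(mR))$, and $D=\tilde O(1/(\gamma R))$.

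Case 1 follows with $(\delta,M)=(L,0)$. In case 2, $(1+\gamma T)^{-1}=\tilde O(1/(\gamma R))$. In case 3, $\eta T\ge K\Lambda/2$, so $e^{-c\eta T}\le(mR)^{-4}$. For finite variance, take $q=2$ in $\pi$.\qed

\section{Lower Bounds and the Optimal Switching Interval}
Notation for the coordinates of the two instances is local to this appendix. Note that $\eta\le\gamma/10\le1/20$.

\subsection{The Instances Satisfy the Assumptions}
All losses are polynomials with bounded coefficients, so Assumption~\ref{as:reg} holds uniformly. In both instances the block Hessians of $h$ at $x^\star$ are identity matrices. This gives Assumption~\ref{as:block} for small $\omega$.

In Instance I, let $p=a_1b_1-1$. Then
\[
2H=p^2+b_1^2a_2^2+a_1^2b_2^2-a_2b_2+a_2^2b_2^2,
\]
which is comparable to $p^2+a_2^2+b_2^2$ near $x^\star$. The derivatives of $h$ in $b_1,a_2,b_2$ are $p$, $a_2-b_2/2$ and $b_2-a_2/2$, up to errors $o(|p|+|a_2|+|b_2|)$ as $x\to x^\star$. So the PL condition holds. The Hessian at $x^\star$ has eigenvalues $0,\frac12,\frac32,2$, so Lemma~\ref{lem:exact} applies with $\ell=3$ on a small ball. Condition~\eqref{eq:dM} holds with $\delta=M=0$.

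In Instance II, $F$ has gradient zero and Hessian $\mathrm{Id}$ at $(1,0)^\top$. Since $\|\nabla_Bh\|=|A|\,\|\nabla F\|$, the PL condition holds near $x^\star$. The map $\nabla f_\pm-\nabla F$ is $\delta$-Lipschitz. The first-order Taylor remainder of $\nabla F$ at an increment $u$ is $-\frac M2(u_2^2,2u_1u_2)^\top$, whose norm is at most $M\|u\|^2$. So~\eqref{eq:dM} holds.

\subsection{Proof of Theorem~\ref{thm:lower}}
\noindent{\bf Instance I.}
The clients coincide and follow exact cycles. Summing the displacements in Lemma~\ref{lem:exact} shows that the run stays within $C\epsilon_0$ of $x^\star$. Let $s_a=a_2/a_1$ and $s_b=b_2/b_1$. A B-round sets $b'=(1-\eta\|a\|^2)b+\eta Ya$, so
\[
s_b'=(1-\lambda)s_b+\lambda s_a/2,\qquad\lambda=\eta a_1/b_1'\in[0,2\eta].
\]
An A-round is symmetric. Hence $\min\{s_a,s_b\}$ retains at least a fraction $1-\eta$ of its value in each round, and at least half of its value over each phase. At time $R$ it is at least $\epsilon_0\max\{(1-\eta)^R,2^{-R/T}\}\ge\epsilon_0e^{-4n}$. Minimizing $h$ over $b$ gives $H\ge\frac38s_a^2/(1+s_a^2)$. Therefore $\Err\ge ce^{-8n}$. This argument uses only $\eta\le1/20$.

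\noindent{\bf Instance II: the recursion.}
By symmetry, the clients hold $A_\pm=a$ and $B_\pm=(b,\pm v)^\top$. Put
\[
p=ab-1,\qquad w=av,\qquad j=\delta w+\tfrac M2w^2,\qquad k=z-w+\delta p+Mpw .
\]
Then $\nabla f_+=(p-j,-k)^\top$ and $F(\bar\theta)-F^\star=p^2/2$. The updates are
\begin{equation}\label{eq:rec}
\begin{array}{llll}
\text{B-round:}&b'=b-\eta a(p-j),&v'=\rho(v+\eta ak),&p'=(1-\eta a^2)p+\eta a^2j,\\[2pt]
\text{A-round:}&a'=a-\eta\big(b(p-j)-vk\big),&v'=\rho v,&p'=(1-\eta b^2)p+\eta b^2j+\eta bvk .
\end{array}
\end{equation}

\noindent{\bf Invariants.}
We claim that up to time $R$,
\[
a,b\in[0.9,1.1],\qquad0\le v\le2D_z,\qquad0\le p\le z .
\]
Suppose this holds up to some time before $R$. Since $D_z\le z/10$, we have $w\le0.22z$, $0\le j\le0.07z$ and $z/2\le k\le3z/2$. The bound on $v$ persists because $\eta ak\le2\gamma D_z$. The bound on $p$ persists because $p'$ is a convex combination of $p$ and either $j$ or $j+vk/b\le0.41z$.

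Let $\iota_t$ be the indicator of an A-round, and put $\psi_t=j_t+\iota_tzv_t$. By~\eqref{eq:rec},
\begin{equation}\label{eq:sandwich}
(1-2\eta)p_t+c\eta\psi_t\le p_{t+1}\le(1-0.8\eta)p_t+C\eta\psi_t .
\end{equation}
Summing the upper bound and using $p_0=0$ gives $\sum_tp_t\le C\sum_t\psi_t$. Over one A-phase, $\sum_tv_t\le2D_z\sum_{s<T}\rho^s\le4D_zT/(1+\gamma T)$. The total movement of $a$ and $b$, including the next step, is therefore at most $C\eta\sum_t(p_t+\psi_t)\le C\eta R\beta(z)$. This is below $0.1$ when the constant in the hypothesis is small, which proves the claim.

\noindent{\bf Persistent disagreement.}
Call $t$ \emph{good} if $t\ge R/4$ and $(t\bmod2T)\in[T/2,T]$. At least a third of the $\lceil1/\gamma\rceil$ rounds preceding a good time are B-rounds. These rounds exist because $R/4\ge1/(4\eta)\ge2.5/\gamma$. Each such B-round contributes at least $0.45\eta z\rho^{\lceil1/\gamma\rceil}\ge0.45\eta z/8$ to $v_t$. Hence $v_t\ge cD_z$ at every good time.

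\noindent{\bf The active-block terms.}
Consider the last $K=\lfloor1/(4\eta)\rfloor\ge5$ rounds before time $R-T$. All have index at least $R/4$, and at least $K/6$ of them are good. Indeed, for $T\ge2$, going backwards, each period of length $2T$ begins with $\lfloor T/2\rfloor\ge T/3$ good rounds. For $T=1$, every second round is good. Since $(1-2\eta)^K\ge1/2$, inequality~\eqref{eq:sandwich} gives
\[
p_{R-T}\ge c(\delta D_z+MD_z^2).
\]
In the transposed instance, nothing moves during the first phase. The run then follows~\eqref{eq:rec} with a delay of $T$ rounds. Its error at time $R$ is therefore $p_{R-T}^2/2$.

\noindent{\bf The frozen-block term.}
Return to the original instance, and consider its last $\lceil1/(8\eta T)\rceil$ A-phases. Each starts no earlier than $R-T-1/(4\eta)\ge R/4$, and hence at a good time. Since $\sum_{s<T}\rho^s\ge T/(1+\gamma T)$, the sum of $\psi_t$ over each such phase is at least $czD_zT/(1+\gamma T)$. In~\eqref{eq:sandwich}, these terms reach time $R$ with weight at least $(1-2\eta)^{T+1/(4\eta)}\ge ce^{-4\eta T}$. Thus
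\[
p_R\ge\frac{czD_ze^{-4\eta T}}{1+\gamma T}.
\]
Taking the worse of the two instances completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:opt}}
\noindent{\bf Upper bounds.}
In cases 1 and 2, take $\eta=K\log Q/R$ for a large constant $K$, and $T\le1/(\ell\eta)$. Then $n\asymp K\log Q$ and $D=\tilde O(1/Q)$, so $\cE=\tilde O(Q^{-2})$. If $\delta=0$ and $T=\lfloor1/(\ell\eta)\rfloor$, then $\cE=\tilde O(Q^{-4})$. In case 3, take $\eta=c\gamma$ and $T\asymp\sqrt{R/\gamma}$. Then both $n$ and $\eta T$ are of order $\sqrt Q$.

In each case $\pi=0$, and the right side of~\eqref{eq:prob} is less than one for large $Q$. The run is deterministic, so $\cG$ holds. Now~\eqref{eq:main} gives the stated rates.

\noindent{\bf Lower bounds.}
We may assume that $2T$ divides $R$. If $\eta R<1$, then $\Err\ge ce^{-8n}\ge c$. So assume $\eta R\ge1$, which gives $\eta/\gamma\ge1/Q$. Since $\beta$ is continuous and vanishes at zero, we can choose $z$ with $\beta(z)=\min\{\beta(1),c/(\eta R)\}$. As $\eta R\le Q$,
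\begin{equation}\label{eq:beta}
\beta(z)\ge c\min\Big\{\frac\delta Q+\frac M{Q^2}+\frac1{Q(1+\gamma T)},\ \frac1Q\Big\}.
\end{equation}
Theorem~\ref{thm:lower} gives $\Err\ge ce^{-8\eta T}\beta(z)^2$. For $T\le1/\gamma$ this is at least $cQ^{-2}$, whatever $\delta$ and $M$ are.

\emph{Case 1.} Here $\delta D_z\ge c\beta(z)$, so $\Err\ge c\beta(z)^2\ge cQ^{-2}$.

\emph{Case 2.} If $\eta T\le1$, the exponential factor is bounded below. If $\eta T>1$, then $zD_z/(1+\gamma T)\le D_z^2$, so $MD_z^2\ge c\beta(z)$. Either way $\Err\ge c\beta(z)^2$, and~\eqref{eq:beta} gives
\[
\Err\ge c\max\{Q^{-4},\ Q^{-2}(1+\gamma T)^{-2}\}.
\]
An error of $\tilde O(Q^{-4})$ therefore forces $\gamma T=\tilde\Omega(Q)$, that is, $T=\tilde\Theta(R)$.

\emph{Case 3.} Since $\eta\le\gamma$ and $n\le R/T$, the two parts of Theorem~\ref{thm:lower} give
\[
\Err\ge c\max\big\{Q^{-2}e^{-C\gamma T},\ e^{-8R/T}\big\}.
\]
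The product of $\gamma T$ and $R/T$ is $Q$, so one of them is at most $\sqrt Q$. Hence $\Err\ge e^{-C\sqrt Q}$. An error of $e^{-\Omega(\sqrt Q)}$ forces both to be $\Omega(\sqrt Q)$, which means $T=\Theta(\sqrt{R/\gamma})$.

\noindent{\bf Simultaneous LoRA.}
Use Instance II with $\delta=M=0$, which belongs to every class. The updates are $b'=b-\eta ap$, $a'=a-\eta(bp-vk)$ and $v'=\rho(v+\eta ak)$. Hence
\[
p'=\big[1-\eta(a^2+b^2)+\eta^2a(bp-vk)\big]p+\eta bvk .
\]
Under the invariants above, the bracket lies in $[1-3\eta,1-\eta]$ and $0\le bvk\le z$. The bounds on $p$ and $v$ thus persist, and the total movement of $a$ and $b$ is at most $C\eta RzD_z$.

If $\eta R\ge1$, choose $z$ with $zD_z=\min\{\eta/\gamma,c/(\eta R)\}\ge c/Q$. The invariants then hold up to time $R$. Since $v_t\ge cD_z$ for all $t\ge R/2$, we get $p_R\ge czD_z\ge c/Q$.

If $\eta R<1$, take $z=0$ and start from $a=1$, $b=1+\epsilon_0$. Then $v=0$, $0\le p\le\epsilon_0$, and each factor moves by at most $1.1\epsilon_0$. So $p_R\ge\epsilon_0(1-3\eta)^R\ge c$.\qed

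\subsection{Larger Stepsizes in the Quadratic Case}\label{app:large}
Let $\delta=M=0$, $\gamma/10<\eta\le1/20$ and $Q\ge1$. Use Instance II with $z^2=c/R$, so that $j=0$ and $k=z-w$. While $a,b\in[0.9,1.1]$, the recursion~\eqref{eq:rec} preserves $0\le w\le\rho z$ and $0\le p\le2z^2$. Indeed, $w'=\rho(w+\eta a^2k)$ in a B-round, $w'\le\rho(w+\eta v^2k)$ in an A-round, and $0\le vk/b\le2z^2$. Each round moves $a$ and $b$ by at most $Cz^2$, so they stay in this range up to time $R$.

Now $k\ge\gamma z$ throughout. The last B-round gives $v_{R-T}\ge c\eta\gamma z$, and the last A-round gives $p_R\ge c\eta^2\gamma^2z^2\rho^T\ge cR^{-5}\rho^T$. Together with Instance I,
\[
\Err\ge c\max\{R^{-10}e^{-4\gamma T},\ e^{-8R/T}\}.
\]
When $Q/\log^2R$ is large, the factor $R^{-10}$ is absorbed into the exponent. Case 3 of Theorem~\ref{thm:opt} then holds with the infimum taken over all $\eta\le1/20$.

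\end{document}
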